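# High-Probability $1/N$ Rates for Policy-Reward Co-Pretraining in Adversarial Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial imitation learning (AIL) can be initialized with a behavioral cloning (BC) policy, using the logarithm of that policy as the first reward. For a soft-optimal expert, Xu et al. (2026) bounded the imitation gap of this scheme by
$$\widetilde O\Big(\tfrac{CSAH^2}{KN}+\sqrt{\tfrac{SAH^2}{N}}+\sqrt{\tfrac{SAH^4}{KN}}\Big).$$
Here $S,A,H,N,K$ count states, actions, steps, demonstrations and iterations, and $C$ is a concentrability coefficient. We show that their algorithm does have a gap of order $N^{-1/2}$. Under the same assumptions, we give an algorithm whose gap is
$$\widetilde O\Big(\tfrac{SAH}{N}+\tfrac{SAH^2}{KN}\Big)$$
with high probability. Its reward update takes time exponential in $S$. A second algorithm runs in linear time, never accesses the environment, and attains $\widetilde O(SAH^2/N)$. Lower bounds show that the rates $SAH/N$ and $SAH^2/N$ are minimax optimal with and without known transitions, respectively, up to the factor $A$ and logarithms.

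## 1 Introduction

Imitation learning (IL) asks for a policy that performs as well as an expert, given demonstrations and no rewards. BC fits the expert's actions by supervised learning. AIL (Ho and Ermon, 2016) trains a policy against a reward chosen to distinguish it from the expert.

The two approaches can be combined through pretraining. Xu et al. (2026) assume a soft-optimal expert, whose log-policy is then a shaping of the true reward. Their algorithm, CoPT-AIL, initializes both the policy and the reward from one BC fit. Their main theorem bounds its imitation gap, with high probability, by
$$\widetilde O\left(\frac{CSAH^2}{KN}+\sqrt{\frac{SAH^2}{N}}+\sqrt{\frac{SAH^4}{KN}}\right),\qquad C=\max_{h,s}\frac{d_h^{\pi^{\rm BC}}(s)}{d_h^{\pi^{\rm E}}(s)}.\tag{1}$$

The middle term does not decrease with $K$. A worst-case $N^{-1/2}$ term also appears in the other high-probability gap bounds for stochastic experts that we know of (Foster et al., 2024; S. Li et al., 2025). Recent $1/N$ rates concern different criteria, namely KL divergence (Schlaginhaufen and Kamgarpour, 2026) and a regularized gap (Zhou et al., 2026).

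This paper shows that soft optimality suffices for a high-probability $1/N$ rate on the unregularized gap. We make three contributions.

- We prove that CoPT-AIL has a gap of order $N^{-1/2}$ even with one state and two actions (Proposition 1). We then show that optimizing a penalized version of the pretrained reward removes this error, leaving only the cost of actions the expert almost never takes (Proposition 2).
- We build an adversary that detects those actions (Proposition 3). The resulting algorithm has gap $\widetilde O(SAH/N+SAH^2/(KN))$ (Theorem 1). This removes $C$ and both square-root terms from (1).
- We give a linear-time offline algorithm with gap $\widetilde O(SAH^2/N)$ (Theorem 2), based on an inequality valid in arbitrary state spaces (Proposition 4). We prove lower bounds that match both theorems in $S$, $H$ and $N$ (Theorem 3).

## 2 Preliminaries

**Markov Decision Process.** An episodic MDP has $S$ states, $A\ge2$ actions, horizon $H$, initial distribution $\rho$, transitions $P_h$ and rewards $r^\star_h(s,a)\in[0,1]$. Write $P_hW(s,a)=\mathbb E_{s'\sim P_h(\cdot|s,a)}W(s')$. For any reward $f$, let $V^\pi_f=\mathbb E^\pi\sum_h f_h(s_h,a_h)$, and let $Q^{\pi,f}_h$ be its Q-function. We abbreviate $V^\pi=V^\pi_{r^\star}$ and write $d^\pi_h$ for visitation distributions.

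For distributions $p,q$, put $\mathrm{He}^2(p,q)=\sum_a(\sqrt{p(a)}-\sqrt{q(a)})^2$. This is at most both $\mathrm{KL}(p,q)$ and $\|p-q\|_1$. The KL divergence between the trajectory laws of two policies is
$$D(\pi,\mu)=\mathbb E^\pi\sum_h\mathrm{KL}\big(\pi_h(\cdot|s_h),\mu_h(\cdot|s_h)\big).$$
For any functions $W_h$ with $W_{H+1}=0$, telescoping gives the shaping identity (Ng et al., 1999)
$$\mathbb E^\pi\Big[\sum_{t\ge h}\big(W_t(s_t)-P_tW_{t+1}(s_t,a_t)\big)\,\Big|\,s_h,a_h\Big]=W_h(s_h).\tag{2}$$

**Imitation Learning.** The learner receives $N\ge2$ independent trajectories of $\pi^{\rm E}$. The imitation gap of $\pi$ is $V^{\pi^{\rm E}}-V^\pi$. As in Xu et al. (2026), the expert is soft-optimal:
$$\widetilde r_h(s,a):=\log\pi^{\rm E}_h(a|s)=r^\star_h(s,a)+P_hV^{\rm soft}_{h+1}(s,a)-V^{\rm soft}_h(s).\tag{3}$$
Here $V^{\rm soft}_{H+1}=0$, and $V^{\rm soft}_h(s)$ normalizes the policy. By induction, $0\le V^{\rm soft}_h\le H(1+\log A)$. By (2),
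$$V^{\pi^{\rm E}}-V^\pi=V^{\pi^{\rm E}}_{\widetilde r}-V^\pi_{\widetilde r}.\tag{4}$$
Throughout, fix $\delta\in(0,1)$ and set
$$L=\log(24SAHN/\delta),\qquad\text{so that } L\ge\max\{4,\,2+\log A\}.$$

**Behavioral Cloning.** Let $n_h(s)$ and $n_h(s,a)$ be the visit counts in the demonstrations. We use the smoothed estimator analyzed by Tiapkin et al. (2024) and Xu et al. (2026):
$$\pi^{\rm BC}_h(a|s)=\frac{n_h(s,a)+1}{n_h(s)+A},\qquad r^{\rm BC}=\log\pi^{\rm BC}\in[-L,0].$$

**Adversarial Imitation Learning.** CoPT-AIL starts from $(\pi^1,r^1)=(\pi^{\rm BC},r^{\rm BC})$ and sets $\pi^{k+1}_h\propto\pi^k_h\exp(\eta Q_h^{\pi^k,r^k})$. It then chooses the $[0,1]$-valued reward $r^{k+1}$ that maximizes the demonstrations' average return minus the value of $\pi^{k+1}$. It outputs the uniform mixture $\bar\pi$ of its $K$ iterates.

The bound (1) assumes exact values and Q-functions. Exact evaluation of indicator rewards reveals $P$ and $\rho$, so we call this the *known-transition* setting. Both in (1) and below, $K$ counts iterations rather than sampled episodes.

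## 3 The Role of the Pretrained Reward in Fast Rates

We first check that a better analysis of CoPT-AIL cannot give a fast rate.

**Proposition 1.** *Let $S=H=1$, $A=2$, $r^\star=(1,0)$ and $p=e/(1+e)$. Run CoPT-AIL with any number of iterations and step size $\eta=o(N^{-1/2})$. As $N\to\infty$, $\sqrt N(V^{\pi^{\rm E}}-V^{\bar\pi})$ converges in distribution to $\mathcal N(0,p(1-p))$.*

The step size prescribed by Xu et al. satisfies this condition whenever $K\ge N$. All proofs are in Appendix A.

The adversary pulls the learner toward the empirical action frequencies, so the learner inherits their sampling error. The pretrained reward suggests a remedy. Informally, if two actions differ in reward by a small amount $\Delta$, a sampling error $\xi$ costs about $\Delta\xi$. Tilting toward the more frequent action gains about $c\Delta^2$, and $\Delta\xi-c\Delta^2\le\xi^2/(4c)$ for every $\Delta$.

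To make this precise, define
$$J(\pi)=V^\pi_{r^{\rm BC}-b}-4L\,D(\pi,\pi^{\rm BC}),\qquad b_h(s)=\frac{24AL^2}{n_h(s)+L}.$$
Define also the *tail cost* $t^\star=(-\log\pi^{\rm E}-L-1)_+$.

**Proposition 2.** *With probability at least $1-\delta/4$, every policy $\pi$ satisfies*
$$V^{\pi^{\rm E}}-V^\pi\le J(\pi^{\rm E})-J(\pi)+V^\pi_{t^\star}+\frac{100SAHL^3}{N}.$$

The learner can evaluate and maximize $J$. The remaining obstacle is the unknown function $t^\star$. Counts alone do not show whether an undemonstrated action is slightly worse than the others or loses the rest of the episode. We use the adversary to make this distinction.

## 4 Anchored Adversarial Imitation Learning

### 4.1 Method

Our algorithm keeps $J$ in every iteration and lets the adversary add penalties on undemonstrated actions. By (3), $-\log\pi^{\rm E}$ is within one of $V^{\rm soft}_h-P_hV^{\rm soft}_{h+1}$. We therefore parameterize penalties by candidate value functions, drawn from
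$$\mathcal Z=\{0,1,\dots,\lfloor HL\rfloor\}^{S}.$$

Candidates are tested at all time scales. Let $\mathcal T$ be the binary tree of intervals obtained by starting from $[H]$ and repeatedly splitting intervals into halves whose sizes differ by at most one, down to singletons. For $I=\{i,\dots,j\}\in\mathcal T$ and $z\in\mathcal Z$, define
$$w_{j+1}=z,\qquad w_h(s)=\max_aP_hw_{h+1}(s,a),\qquad G_{I,z}(\tau)=\sum_{h\in I}\big(w_h(s_h)-P_hw_{h+1}(s_h,a_h)\big).$$
Thus $G_{I,z}(\tau)\ge0$ is the regret of the trajectory $\tau$ during $I$ when the only payoff is $z(s_{j+1})$.

**Definition 1 (Plausible potentials).** Let $\Phi_1,\dots,\Phi_H\in\mathcal Z$ and $\Phi_{H+1}=0$. Put
$$\Delta^\Phi_h(s,a)=\Phi_h(s)-P_h\Phi_{h+1}(s,a),\qquad u^\Phi=(\Delta^\Phi-L)_+.$$
We call $\Phi$ *plausible* if:

1. $|\min_a\Delta^\Phi_h(s,a)|\le L$ for all $h,s$;
2. $u^\Phi_h(s,a)=0$ whenever $n_h(s,a)\ge1$;
3. $G_{I,\Phi_{j+1}}(\tau)\le4L^2|I|$ for every demonstration $\tau$ and every $I=\{i,\dots,j\}\in\mathcal T$.

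Let $\mathcal U=\{u^\Phi:\Phi\text{ is plausible}\}$. This class is finite and contains $0$.

**Proposition 3.** *With probability at least $1-3\delta/4$, some $u^\star\in\mathcal U$ satisfies $u^\star\ge t^\star$, and*
$$\max_{u\in\mathcal U}V^{\pi^{\rm E}}_u\le\frac{150SAHL^4}{N}.$$

Multiplying the missing mass by the largest penalty would give only $\widetilde O(SAH^2/N)$. The third condition saves a factor $H$. Accumulating a penalty much larger than $m$ within $m$ steps is detected by a test with just $S$ parameters, so it has probability $\widetilde O(S/N)$. There are about $H/m$ such intervals, so each scale contributes $\widetilde O(SH/N)$.

> **Algorithm 1: Anchored AIL**
>
> 1. Pretrain $\pi^{\rm BC}$ and set $r^{\rm BC}=\log\pi^{\rm BC}$.
> 2. For $k=1,\dots,K$:
>    - Let $\pi^k$ maximize $F_k(\pi)=kJ(\pi)-2\sum_{j<k}V^\pi_{u^j}-8HL\,D(\pi,\pi^{\rm BC})$.
>    - Let $u^k$ maximize $V^{\pi^k}_u$ over $u\in\mathcal U$.
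> 3. Output the uniform mixture $\bar\pi$ of $\pi^1,\dots,\pi^K$.

The policy update is the backward pass in Lemma 4. In the reward update, each constraint and each summand of the objective involves at most two consecutive vectors $\Phi_h,\Phi_{h+1}$. It is therefore a longest-path problem, solvable in time $(HL+1)^{2S}\mathrm{poly}(S,A,H,N)$.

### 4.2 Theoretical Analysis

**Theorem 1.** *With probability at least $1-\delta$, for every $K\ge1$, Algorithm 1 satisfies*
$$V^{\pi^{\rm E}}-V^{\bar\pi}\le\frac{325\,SAHL^4}{N}+\frac{128\,SAH^2L^3}{KN}.$$

We compare this with (1), ignoring logarithms. The bound (1) is informative only when $N\ge SA$. In that range, our first term is smaller than its middle term by the factor $\sqrt{N/(SA)}$. Our second term is its first term without $C\ge1$, and its last term disappears. To reach gap $\varepsilon$, (1) calls for $SAH^2/\varepsilon^2$ demonstrations, whereas Theorem 1 needs $SAH/\varepsilon$ demonstrations and $K=H$ iterations.

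A fast rate is also possible without the transitions. It suffices to regress the expert's return under the pretrained reward and tilt the pretrained policy once.

**Proposition 4.** *Let the state space be any measurable space, and let the expert satisfy (3). Let $\ell\ge1+\log A$ and $B=H\ell$. Take any policy $\pi^0\ge e^{-\ell}$ and any functions $\widehat Q_h$ with values in $[-B,0]$. Put $r^0=\log\pi^0$ and $\widehat\pi_h\propto\pi^0_h\exp(\widehat Q_h/(10B))$. Then*
$$V^{\pi^{\rm E}}-V^{\widehat\pi}\le40B\,D(\pi^{\rm E},\pi^0)+\frac3B\,\mathcal E,\qquad \mathcal E=\mathbb E^{\pi^{\rm E}}\sum_h\big(\widehat Q_h-Q_h^{\pi^{\rm E},r^0}\big)^2(s_h,a_h).$$

The right-hand side is linear in an excess log-loss and an excess squared loss, both on the demonstration distribution. Fast supervised-learning rates under function approximation therefore transfer directly to the gap.

> **Algorithm 2: Tilted BC**
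>
> 1. Compute $\pi^{\rm BC}$ and $r^{\rm BC}$ from the first $\lceil N/2\rceil$ demonstrations.
> 2. Let $\widehat Q_h(s,a)$ be the average of $\sum_{t\ge h}r^{\rm BC}_t(s_t,a_t)$ over the remaining demonstrations with $(s_h,a_h)=(s,a)$, or $0$ if there are none.
> 3. Output $\widehat\pi_h\propto\pi^{\rm BC}_h\exp(\widehat Q_h/(10HL))$.

**Theorem 2.** *Algorithm 2 uses $O(NH+SAH)$ arithmetic operations. With probability at least $1-\delta$,*
$$V^{\pi^{\rm E}}-V^{\widehat\pi}\le\frac{1300\,SAH^2L^3}{N}.$$

**Theorem 3.** *There is a universal $c>0$ with the following property. For all $S\ge3$, $A\ge2$, $H$, $N$ and every possibly randomized learner, there is an instance satisfying (3) on which, with probability at least $1/52$, the gap is at least*

*(a) $c\min\{H,SH/N\}$, if the learner knows the transitions;*

*(b) $c\min\{H,SH^2/N\}$, if the learner sees only the demonstrations.*

Hence, for fixed $A$ and $\delta<1/52$, the minimax high-probability gap is $\widetilde\Theta(\min\{H,SH/N\})$ with known transitions and $\widetilde\Theta(\min\{H,SH^2/N\})$ offline.

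## 5 Related Work

**Adversarial Imitation Learning.** The closest work is Xu et al. (2026), from which we take the setting, the co-pretraining step and identity (4). Shani et al. (2022) analyze AIL without pretraining. S. Li et al. (2025) obtain variance-dependent bounds with a worst-case $N^{-1/2}$ term. Zhou et al. (2026) obtain $\widetilde O(1/K+1/N)$ for a regularized gap, and note that this does not directly give the same rate for the unregularized one. These last three works allow arbitrary experts and count sampled episodes, so their settings differ from ours.

**Statistical Limits of Imitation.** Rajaraman et al. (2020) prove an offline bound $\widetilde O(SH^2/N)$ for stochastic experts *in expectation*. Since the gap can be negative, such bounds do not imply high-probability bounds. In the example of Proposition 1, BC has expected gap $O(1/N)$, yet its gap is of order $N^{-1/2}$ with constant probability. Foster et al. (2024) show that slow rates are unavoidable for general stochastic experts.

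For deterministic experts and known transitions, Rajaraman et al. (2020, 2021) obtain an $H^{3/2}/N$ dependence, and the latter paper shows that expert optimality helps in three-state problems. Joshi et al. (2025) obtain fast rates from optimal demonstrators in contextual bandits. Our lower bounds adapt the missing-mass constructions of Rajaraman et al. (2020) to soft-optimal experts.

**Inverse Reinforcement Learning.** Schlaginhaufen and Kamgarpour (2026) prove $1/N$ rates in KL divergence for entropy-regularized inverse RL. Improving a policy with its own log-likelihood as reward appears in Watson et al. (2023), Huang et al. (2025) and Y.-C. Li et al. (2025).

Our algorithms also use regularization toward BC (Tiapkin et al., 2024), count-based pessimism (Jin et al., 2021) and follow-the-regularized-leader (Orabona, 2019). Algorithm 2 has the form of advantage-weighted imitation (Wang et al., 2018; Peng et al., 2019), with $r^{\rm BC}$ in place of an observed reward. The interval decomposition behind Proposition 3 is a Calderón–Zygmund stopping argument.

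## 6 Conclusion

Keeping the pretrained reward in the objective gives a high-probability $1/N$ imitation gap for soft-optimal experts, with no concentrability coefficient. Knowing the transitions improves the minimax rate by one factor of $H$.

Three questions remain open. Our bounds leave a factor $A$ between the upper and lower rates. We attain $SAH/N$ in polynomial time only for fixed $S$, and the linear-time Algorithm 2 improves on the middle term of (1) only once $N\gtrsim SAH^2$. Finally, we have not determined how many sampled episodes can replace known transitions in Theorem 1.

## A Omitted Proofs

Lemmas 1–5 are stated and proved in Appendix B.

### A.1 Proof of Proposition 1

Let $\widehat p$ be the empirical frequency of action 1. Let $\widehat\theta$ and $\theta_k$ be the log-odds of $\widehat p$ and $\pi^k(1)$. With probability tending to one, $\widehat p\in[1/2,7/8]$. On this event, $\theta_1=\widehat\theta+O(1/N)$ and $\theta_2=(1+\eta)\theta_1$.

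For $k\ge2$, we have $\theta_{k+1}=\theta_k+\eta(r^k(1)-r^k(2))$, where $r^k$ maximizes $(\widehat p-\pi^k(1))(r(1)-r(2))$ over $[0,1]^2$. So $\theta_k$ moves by $\eta$ in the direction of $\widehat\theta$, or by at most $\eta$ if the two are equal. Hence
$$|\theta_{k+1}-\widehat\theta|\le\max\{|\theta_k-\widehat\theta|,\eta\}.$$
The gap is therefore $p-\widehat p+O(\eta+1/N)$, uniformly in $K$. The central limit theorem completes the proof. ∎

### A.2 Proof of Proposition 2

Work on the event of Lemma 2, which fails with probability at most $6SAHe^{-L}\le\delta/4$. In the notation of that lemma, $b=6L\epsilon$.

Fix $(h,s)$, and let $p,q,p_0$ be the action distributions of $\pi,\pi^{\rm E},\pi^{\rm BC}$ there. Put $q'=\max\{q,e^{-L-1}\}$ coordinatewise. Then $\log q=\log q'-t^\star$ and $\sum_aq'(a)\ge1$. Also, coordinatewise,
$$(\sqrt p-\sqrt{q'})^2\le(\sqrt p-\sqrt q)^2+e^{-L-1}.$$
Indeed, when $q'\ne q$, the first term on the right suffices if $p\ge q'$, and the second suffices otherwise.

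Gibbs' inequality and Lemma 1(a) now give
$$\begin{aligned}
\langle p,\log p_0-\log q'\rangle&\le\sum_a\Big(p\log\frac p{q'}-p+q'\Big)\\
&\le(L+4)\big(\mathrm{He}^2(p,q)+Ae^{-L-1}\big)\\
&\le2L\big(2\,\mathrm{KL}(p,p_0)+3\epsilon_h(s)\big).
\end{aligned}$$
The last step uses $\mathrm{He}^2(p,q)\le2\mathrm{He}^2(p,p_0)+2\mathrm{He}^2(p_0,q)$ and $Ae^{-L-1}\le A/N\le\epsilon_h(s)$. Taking expectations under $\pi$ and summing over $h$ yields
$$V^\pi_{\widetilde r}\ge J(\pi)-V^\pi_{t^\star}.$$
For the expert, the definition of $J$ and Lemma 2 give
$$V^{\pi^{\rm E}}_{\widetilde r}-J(\pi^{\rm E})=(1+4L)D(\pi^{\rm E},\pi^{\rm BC})+V^{\pi^{\rm E}}_b\le\frac{SAH(80L^3+48L^2)}N\le\frac{100SAHL^3}N.$$
Combining these two displays with (4) proves the claim. ∎

### A.3 Proof of Proposition 3

**Step 1: a plausible potential dominates the tail cost.** Let $\Phi^\star=\lfloor V^{\rm soft}\rfloor$, $u^\star=u^{\Phi^\star}$ and $g=-\log\pi^{\rm E}$. None of these depends on the data, and $\Phi^\star_h\in\mathcal Z$. By (3),
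$$g-1\le\Delta^{\Phi^\star}\le g+2.$$
Thus $u^\star\ge t^\star$. Condition 1 holds because $0\le\min_ag_h(s,a)\le\log A$.

If $u^\star_h(s,a)>0$, then $\pi^{\rm E}_h(a|s)<e^{2-L}$. So condition 2 fails with probability at most $8AHNe^{-L}$.

Apply Lemma 3 to each demonstration and each of the $2H-1$ intervals. Except with probability $8HNe^{-L}$, all of them satisfy
$$G_{I,\Phi^\star_{j+1}}\le2\sum_{h\in I}u^\star_h(s_h,a_h)+4L^2|I|.$$
Under condition 2 the sum vanishes, which gives condition 3.

**Step 2: passed tests generalize.** We have $|\mathcal Z|\le(HL+1)^S\le e^{2SL}$. If a fixed pair $(I,z)$ violates
$$\mathbb P^{\pi^{\rm E}}\big(G_{I,z}>4L^2|I|\big)\le3SL/N,\tag{5}$$
then all demonstrations pass its test with probability at most $e^{-3SL}$. Hence, except with probability $2He^{-L}$, (5) holds for every pair whose test all demonstrations pass.

We also impose the event of Lemma 2. The total failure probability is at most
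$$(8AHN+8HN+2H+6SAH)e^{-L}\le16SAHNe^{-L}\le3\delta/4.$$

**Step 3: summing over scales.** Fix data in these events and any plausible $\Phi$. For a fresh expert trajectory, let $U_I=\sum_{h\in I}u^\Phi_h(s_h,a_h)$. Call $I\in\mathcal T$ *heavy* if $U_I>12L^2|I|$. Condition 3, (5) and Lemma 3 give
$$\mathbb P(I\text{ is heavy})\le3SL/N+4e^{-L}\le4SL/N.$$
Since $G_{[H],0}=0$, the root is heavy with probability at most $4e^{-L}\le1/(HN)$. Always, $U_{[H]}\le H^2L$.

Suppose the root is not heavy. Each maximal heavy interval $I$ has a parent that is not heavy and has length at most $3|I|$. Thus $U_I\le36L^2|I|$. A step outside all heavy intervals has penalty at most $12L^2$, because its singleton is not heavy. By condition 2, that penalty is zero on demonstrated pairs. So every trajectory satisfies
$$U_{[H]}\le H^2L\,\mathbb 1\{[H]\text{ heavy}\}+36L^2\sum_{I\in\mathcal T}|I|\,\mathbb 1\{I\text{ heavy}\}+12L^2\sum_h\mathbb 1\{n_h(s_h,a_h)=0\}.$$

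The tree has $\lceil\log_2H\rceil+1\le2L$ levels, so $\sum_I|I|\le2HL$. By Lemma 2, each undemonstrated pair has expert probability at most $L/N$. Taking expectations,
$$V^{\pi^{\rm E}}_{u^\Phi}\le\frac{HL+288SHL^4+12SAHL^3}N\le\frac{150SAHL^4}N.\qquad∎$$

### A.4 Proof of Theorem 1

The objective $F_k$ has the form in Lemma 4, with coefficient $4Lk+8HL\ge8HL$. Lemmas 4 and 5 therefore give, for every $\pi$,
$$F_k(\pi)-2V^\pi_{u^k}\le F_k(\pi^k)-8HL\,D(\pi,\pi^k)-2V^\pi_{u^k}\le F_k(\pi^k)-V^{\pi^k}_{u^k}.\tag{6}$$
Since $F_{k+1}(\pi)=F_k(\pi)-2V^\pi_{u^k}+J(\pi)$, taking $\pi=\pi^{k+1}$ gives
$$F_{k+1}(\pi^{k+1})\le F_k(\pi^k)-V^{\pi^k}_{u^k}+J(\pi^{k+1}).$$
Sum this over $k<K$ and use $F_1(\pi^1)\le J(\pi^1)$. Then apply (6) with $k=K$ and $\pi=\pi^{\rm E}$ to obtain
$$KJ(\pi^{\rm E})-2\sum_{k=1}^KV^{\pi^{\rm E}}_{u^k}-8HL\,D(\pi^{\rm E},\pi^{\rm BC})\le\sum_{k=1}^K\big(J(\pi^k)-V^{\pi^k}_{u^k}\big).\tag{7}$$

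With probability at least $1-\delta$, the events of Propositions 2 and 3 both hold, and they include the event of Lemma 2. The choice of $u^k$ then ensures $V^{\pi^k}_{t^\star}\le V^{\pi^k}_{u^\star}\le V^{\pi^k}_{u^k}$. Averaging Proposition 2 over $k$ and using (7),
$$V^{\pi^{\rm E}}-V^{\bar\pi}\le2\max_{u\in\mathcal U}V^{\pi^{\rm E}}_u+\frac{8HL}KD(\pi^{\rm E},\pi^{\rm BC})+\frac{100SAHL^3}N.$$
Proposition 3, Lemma 2 and $L\ge4$ give the stated constants. ∎

### A.5 Proof of Proposition 4

Let $\Gamma_h(s)\in[-H,H]$ be the value of $\pi^{\rm E}$ minus that of $\widehat\pi$ under $r^\star$, starting from $s$ at step $h$. Set $\Gamma_{H+1}=0$. By (2), (3) and $\widetilde r\le0$,
$$Q^{\pi^{\rm E},\widetilde r}_h(s,a)=Q^{\pi^{\rm E},r^\star}_h(s,a)-V^{\rm soft}_h(s)\in[-B,0].$$
Hence $e_h=Q^{\pi^{\rm E},\widetilde r}_h-\widehat Q_h$ satisfies $|e_h|\le B$.

**Step 1: a one-step inequality.** Fix $(h,s)$, and let $p,q,p_0$ be the action distributions of $\pi^{\rm E},\widehat\pi,\pi^0$. Put
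$$y=P_h\Gamma_{h+1}(s,\cdot),\qquad \bar y=\langle p,y\rangle,\qquad v=\langle p,(y-\bar y)^2\rangle,\qquad\chi=\mathrm{He}(p,q).$$
The Bellman equations give $\Gamma_h(s)=\langle p-q,Q_h^{\pi^{\rm E},r^\star}\rangle+\langle q,y\rangle$. Constants vanish against $p-q$, so
$$\Gamma_h(s)-\bar y=\langle p-q,\widehat Q_h\rangle+\langle p-q,e_h\rangle-\langle p-q,y-\bar y\rangle.$$
By the definition of $q$,
$$\langle p-q,\widehat Q_h\rangle=10B\big(\mathrm{KL}(p,p_0)-\mathrm{KL}(p,q)-\mathrm{KL}(q,p_0)\big)\le10B\,\mathrm{KL}(p,p_0)-10B\chi^2.$$

Next, $p-q=2\sqrt p(\sqrt p-\sqrt q)-(\sqrt p-\sqrt q)^2$. Cauchy–Schwarz therefore gives $|\langle p-q,f\rangle|\le2\chi\langle p,f^2\rangle^{1/2}+\|f\|_\infty\chi^2$ for any $f$. In particular,
$$\langle p-q,e_h\rangle\le\frac{\langle p,e_h^2\rangle}B+2B\chi^2,\qquad|\langle p-q,y-\bar y\rangle|\le\frac v{6H}+8H\chi^2.$$
Since $2B+8H\le10B$, we obtain
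$$\Gamma_h(s)\le\bar y+\frac v{6H}+\zeta_h(s),\qquad\zeta_h(s):=10B\,\mathrm{KL}(p,p_0)+\frac{\langle p,e_h^2\rangle}B\ge0.$$

**Step 2: absorbing the variance.** The function $\phi(x)=x+x^2/(4H)$ is convex, and $\phi'\in[1/2,3/2]$ on $[-H,H]$. Thus
$$\phi(\Gamma_h(s))\le\phi(\bar y)+\frac v{4H}+\frac32\zeta_h(s)=\langle p,\phi(y)\rangle+\frac32\zeta_h(s)\le\langle p,P_h(\phi\circ\Gamma_{h+1})\rangle+\frac32\zeta_h(s).$$
Write $D_0=D(\pi^{\rm E},\pi^0)$. Unrolling under the expert and using $x\le\phi(x)$,
$$V^{\pi^{\rm E}}-V^{\widehat\pi}\le15BD_0+\frac3{2B}\,\mathbb E^{\pi^{\rm E}}\sum_he_h^2.\tag{8}$$

**Step 3: passing to the pretrained reward.** Let $x_h=\log(\pi^{\rm E}_h/\pi^0_h)\le\ell$ and $\kappa_h=\mathbb E^{\pi^{\rm E}}[\sum_{t>h}x_t\mid s_h,a_h]$. Then
$$e_h=(Q_h^{\pi^{\rm E},r^0}-\widehat Q_h)+x_h+\kappa_h.$$
Since $\mathbb E^{\pi^{\rm E}}e^{-x_h}=1$, Lemma 1(b) gives $\mathbb E^{\pi^{\rm E}}\sum_hx_h^2\le(2+\ell)D_0\le3BD_0$.

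Each $\kappa_h$ is a conditional expectation of a sum of KL divergences. So $0\le\kappa_h\le B$ and $\mathbb E^{\pi^{\rm E}}\kappa_h\le D_0$. It follows that
$$\mathbb E^{\pi^{\rm E}}\sum_he_h^2\le2\mathcal E+12BD_0+4HBD_0.$$
Substituting in (8) gives the bound $(15B+18+6H)D_0+3\mathcal E/B$, and $15B+18+6H\le40B$. ∎

### A.6 Proof of Theorem 2

Apply Proposition 4 with $\pi^0=\pi^{\rm BC}$, $\ell=L$ and $B=HL$. Lemma 2 on the first half of the data gives $D(\pi^{\rm E},\pi^{\rm BC})\le32SAHL^2/N$.

Condition on the first half and fix $(h,s,a)$. Let $n$ be its count in the second half, and let $\xi=(\widehat Q_h-Q_h^{\pi^{\rm E},r^{\rm BC}})(s,a)$. Given which trajectories visit this pair, their remaining returns are independent, lie in $[-B,0]$, and have mean $Q_h^{\pi^{\rm E},r^{\rm BC}}(s,a)$. Hoeffding's inequality gives $n\xi^2\le B^2L/2$, except with probability $2e^{-L}$. Also, $\xi^2\le B^2$ always.

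The second half has at least $N/3$ trajectories, so Lemma 2 gives $d_h^{\pi^{\rm E}}(s,a)\le6(n+L)/N$. Summing over $(h,s,a)$ yields $\mathcal E\le9SAHB^2L/N$. The gap is therefore at most
$$\frac{SAH^2(1280L^3+27L^2)}N\le\frac{1300SAH^2L^3}N.$$
The total failure probability is at most $14SAHe^{-L}\le\delta$. One backward pass per demonstration computes all counts and returns, which gives the operation count. ∎

### A.7 Proof of Theorem 3

We draw the instance at random. If the gap is always at most $M$ and has mean at least $\theta M$, then it is at least $\theta M/2$ with probability at least $\theta/2$. The same probability bound then holds for some fixed instance.

**Part (a).** Let $p=\min\{1/(S-1),1/(13N)\}$ and $m=(S-1)p$. At every step, independently of the past, the state is each of $S-1$ *rare* states with probability $p$. Otherwise it is a common state with zero reward. Rewards at rare states are independent Bernoulli$(1/2)$ variables over $(h,s,a)$.

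Actions do not affect transitions, so $\pi^{\rm E}_h(\cdot|s)\propto e^{r^\star_h(s,\cdot)}$. If a fraction $x$ of the actions at a rare pair $(h,s)$ is rewarded, the expert earns
$$\frac{ex}{ex+1-x}\ge x+(1-e^{-1})x(1-x).$$
Since $\mathbb E[x(1-x)]=(1-1/A)/4\ge1/8$, this has mean at least $1/2+1/13$.

The pair is demonstrated with probability at most $Np\le1/13$. Otherwise its rewards are independent of the data, and the learner earns $1/2$ on average. So the learner's mean reward there is at most $1/2+1/26$. The gap thus has mean at least $mH/26$ and is at most $mH$. This proves (a).

**Part (b).** For $H<25$, use (a) and decrease $c$. Let $H\ge25$, and set
$$p=\min\Big\{\frac1{2N},\frac1{H(S-2)}\Big\},\qquad m=(S-2)p\le\frac1H.$$
There are $S-2$ rare states, a common state and an absorbing state $\bot$. The reward is $0$ at $\bot$ and $1$ elsewhere. Let $\rho$ give mass $p$ to each rare state and the rest to the common state.

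At the common state, every action draws the next state from $\rho$. For each rare pair $(h,s)$, independently choose a uniformly random set of $\lceil A/2\rceil$ *safe* actions. These draw the next state from $\rho$, and the other actions lead to $\bot$. Put $\alpha=\lceil A/2\rceil/A\in[1/2,2/3]$.

The soft values do not depend on the choice of safe sets. The differences $W_h=\mathbb E_\rho V^{\rm soft}_h-V^{\rm soft}_h(\bot)$ satisfy $W_{H+1}=0$ and
$$W_h=1+(1-m)W_{h+1}+m\log(\alpha e^{W_{h+1}}+1-\alpha)\ge W_{h+1}+\tfrac12.$$
At a rare pair, the expert thus takes an unsafe action with probability at most $e^{-W_{h+1}}\le e^{-(H-h)/2}$. Such an action loses $H-h$. Hence
$$H-V^{\pi^{\rm E}}\le m\sum_{j\ge0}je^{-j/2}\le4m.$$

A trajectory of the learned policy $\widehat\pi$ makes its first rare visit at $(h,s)$ with probability $(1-m)^{h-1}p\ge p/e$. That pair is undemonstrated with probability at least $1/2$. In that case its safe set is still uniform given the data, so the learner takes an unsafe action with probability at least $1/3$. Therefore
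$$\mathbb E[V^{\pi^{\rm E}}-V^{\widehat\pi}]\ge\frac{mH(H-1)}{12e}-4m\ge\frac{mH^2}{50}.$$
The gap is always at most $H-V^{\widehat\pi}\le m\sum_h(H-h)\le mH^2/2$. So it is at least $mH^2/100$ with probability at least $1/50$. ∎

## B Useful Lemmas

Part (a) of the first lemma is a standard type of comparison between KL and Hellinger divergences (cf. Birgé and Massart, 1998).

**Lemma 1.** *(a) For $p\ge0$ and $q>0$,*
$$p\log(p/q)-p+q\le\big(3+\log_+(p/q)\big)(\sqrt p-\sqrt q)^2.$$
*(b) For $\ell\ge0$ and $x\le\ell$, we have $x^2\le(2+\ell)(e^{-x}-1+x)$.*

*Proof.* (a) With $t=\sqrt{p/q}$, the left side is $q(2t^2\log t-t^2+1)$. For $t\le1$, the inequality $\log t\le t-1$ bounds the bracket by $(2t+1)(t-1)^2\le3(t-1)^2$. For $t\ge1$, write $t^2\log t=(t-1)^2\log t+(2t-1)\log t$ and apply the same inequality to the last term. The bracket is then at most $(3+2\log t)(t-1)^2$.

(b) For $x\le0$, use $e^{-x}-1+x\ge x^2/2$. For $x\ge0$, the inequality $e^{-x}\ge(2-x)/(2+x)$ gives $e^{-x}-1+x\ge x^2/(2+x)$. ∎

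**Lemma 2.** *Let $\epsilon_h(s)=4AL/(n_h(s)+L)$. Except with probability $6SAHe^{-L}$, the following hold.*

*(a) Each state or state-action pair with count $n$ at step $h$ has expert probability at most $(\sqrt n+\sqrt L)^2/N\le2(n+L)/N$.*

*(b) $\mathrm{He}^2(\pi^{\rm E}_h(\cdot|s),\pi^{\rm BC}_h(\cdot|s))\le\epsilon_h(s)$ for all $h,s$.*

*(c) $V^{\pi^{\rm E}}_\epsilon\le8SAHL/N$ and $D(\pi^{\rm E},\pi^{\rm BC})\le16SAHL^2/N$.*

*The same holds for a fixed subsample, with $N$ replaced by its size and $L$ unchanged.*

*Proof.* For $X\sim\mathrm{Bin}(n,p)$, the two-sided Chernoff bound and $\mathrm{KL}\ge\mathrm{He}^2$ give
$$\mathbb P\big(n(\sqrt{X/n}-\sqrt p)^2>L\big)\le2e^{-L}.$$
Apply this to every state count and every state-action count, which gives (a). Apply it also to every $n_h(s,a)$ conditionally on $n_h(s)$. These are at most $3SAH$ events.

If $n=n_h(s)\ge1$, the empirical action distribution $\widehat p$ then satisfies $\mathrm{He}^2(\pi^{\rm E},\widehat p)\le AL/n$. Moreover, $\|\widehat p-\pi^{\rm BC}\|_1\le2A/n$. Hence $n\,\mathrm{He}^2(\pi^{\rm E},\pi^{\rm BC})\le2AL+4A\le3AL$, and this also holds for $n=0$. Adding $L\,\mathrm{He}^2\le2L\le AL$ proves (b).

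By (a), $d^{\pi^{\rm E}}_h(s)\epsilon_h(s)\le8AL/N$, which gives the first part of (c). Since $\pi^{\rm BC}\ge e^{-L}$, Lemma 1(a) gives $D(\pi^{\rm E},\pi^{\rm BC})\le(3+L)V^{\pi^{\rm E}}_\epsilon\le2LV^{\pi^{\rm E}}_\epsilon$. ∎

**Lemma 3.** *Fix $\Phi$ satisfying condition 1 of Definition 1, and $I=\{i,\dots,j\}$ with $|I|=m$. Let $U=\sum_{h\in I}u^\Phi_h(s_h,a_h)$ and $G=G_{I,\Phi_{j+1}}$. Under any policy, each of the events*
$$\{U>2G+4L^2m\},\qquad\{G>2U+4L^2m\}$$
*has probability at most $4e^{-L}$.*

*Proof.* Let $w$ be as in the definition of $G$, and put $\gamma_h=w_h-P_hw_{h+1}\ge0$. Condition 1 says that $|\Phi_h-\max_aP_h\Phi_{h+1}|\le L$. Backward induction gives $\|\Phi_h-w_h\|_\infty\le Lm$ for $i\le h\le j+1$. Condition 1 also implies $\Delta^\Phi\ge-L$, so $|u^\Phi-\Delta^\Phi|\le L$.

For $\sigma\in\{1,-1\}$, define
$$M_h=3Lm+\sigma(\Phi_h-w_h)\in[2Lm,4Lm].$$
Let $(x,y)=(u^\Phi,\gamma)$ if $\sigma=1$, and $(x,y)=(\gamma,u^\Phi)$ otherwise. Then $x,y\ge0$ and $M_h-P_hM_{h+1}\ge x_h-y_h-L$. By the mean value theorem,
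$$\log\frac{M_h}{P_hM_{h+1}}\ge\frac{x_h}{4Lm}-\frac{y_h+L}{2Lm}.$$
Each factor in the following product has conditional mean one, so
$$\begin{aligned}
1=\mathbb E\prod_{h\in I}\frac{M_{h+1}(s_{h+1})}{P_hM_{h+1}(s_h,a_h)}&=\mathbb E\left[\frac{M_{j+1}(s_{j+1})}{M_i(s_i)}\prod_{h\in I}\frac{M_h(s_h)}{P_hM_{h+1}(s_h,a_h)}\right]\\
&\ge\frac{1}{2\sqrt e}\,\mathbb E\exp\Big(\frac{\sum_{h\in I}(x_h-2y_h)}{4Lm}\Big).
\end{aligned}$$
Markov's inequality and $2\sqrt e\le4$ prove both claims. ∎

**Lemma 4.** *Let $f$ be a reward, $\lambda>0$, and $\mu$ a policy with full support. Put $F(\pi)=V^\pi_f-\lambda D(\pi,\mu)$. Define backward*
$$\pi^+_h=\mu_h\exp\big((f_h+P_hW_{h+1}-W_h)/\lambda\big),$$
*where $W_{H+1}=0$ and $W_h(s)$ normalizes. Then $F(\pi)=F(\pi^+)-\lambda D(\pi,\pi^+)$ for every $\pi$.*

*Proof.* Substitute $f_h=\lambda\log(\pi^+_h/\mu_h)+W_h-P_hW_{h+1}$ and apply (2). This gives $F(\pi)=\mathbb E_\rho W_1-\lambda D(\pi,\pi^+)$. ∎

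**Lemma 5.** *For every $u\in\mathcal U$ and all policies $\pi,\mu$,*
$$V^\mu_u\le2V^\pi_u+8HL\,D(\pi,\mu).$$

*Proof.* Write $u=u^\Phi$ and $Y=\sum_hu_h(s_h,a_h)\ge0$. Since $u\le\Delta^\Phi+L$, identity (2) gives $Q^{\mu,u}_h\le2HL$. Therefore
$$\mathbb E^\mu Y^2\le2\,\mathbb E^\mu\sum_hu_hQ^{\mu,u}_h\le4HL\,\mathbb E^\mu Y.$$
Let $\lambda=1/(4HL)$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get $\log\mathbb E^\mu e^{-\lambda Y}\le-\frac\lambda2\mathbb E^\mu Y$. The Donsker–Varadhan inequality then gives
$$-\lambda\,\mathbb E^\pi Y\le D(\pi,\mu)+\log\mathbb E^\mu e^{-\lambda Y}\le D(\pi,\mu)-\tfrac\lambda2\,\mathbb E^\mu Y.$$
Multiplying by $2/\lambda$ and rearranging proves the lemma. ∎
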